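# Detecting gradient flows with unknown cost and metric: a circulation criterion and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a vector field is a gradient if both the cost function and the metric are unknown. For metrics that are uniformly equivalent to a reference metric, and may be discontinuous at the equilibria, we give an exact criterion in terms of circulation along closed curves. For analytic fields, this criterion alone forces every trajectory with an accumulation point to converge. For polynomial fields on a ball whose equilibria have finite multiplicity, a sequence of semidefinite programs finds a smooth cost and metric whenever they exist. For general polynomial fields the problem is undecidable, and for smooth metrics it is undecidable even near a single equilibrium. Indeed, this local problem encodes every linear system of partial differential equations with polynomial data.

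**Key words.** Gradient flows, Riemannian metrics, circulation, Łojasiewicz inequality, undecidability, principal component analysis.

## 1 Introduction

A dynamical system $\dot x=F(x)$ is called a gradient flow if it is the steepest descent of some cost function with respect to some Riemannian metric. When the cost is analytic, Łojasiewicz's theorem [Loj84] makes every bounded trajectory converge to a single point. Yoshizawa *et al.* [YHS01] proved convergence of the Oja–Brockett flow for principal component analysis (PCA) in this way, after finding a suitable cost and metric. Absil [Abs04] observed that this approach lacks a systematic method for recognizing gradient flows and producing the two objects, and he designed a PCA flow by other means. The same question has been raised for learning rules in neuroscience [SPGB18].

The known answers take part of the structure as given. Smale [Sma61] and Prishlyak [Pri99] construct a global cost for fields with isolated equilibria, assuming that the field is already a gradient near each of them. Bárta *et al.* [BCF12] start from a strict Lyapunov function, obtain a metric away from the equilibria, and characterize when it can be taken equivalent to the Euclidean one. Brooks and Maas [BM24] characterize the existence of a metric that is regular across the equilibria, for a prescribed cost with nondegenerate critical points.

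In this paper, neither the cost nor the metric is prescribed. We determine how far a systematic procedure can go.

On the positive side, we attach to $F$ a number $\kappa(F)\in[0,1]$, its largest normalized circulation. The field is a gradient for a metric of bounded condition number, possibly discontinuous at the equilibria, if and only if $\kappa<1$. The infimum of the condition numbers is $(1+\kappa)/(1-\kappa)$, and no assumption is made on the equilibria. The resulting cost need not be analytic, but we show that it inherits a Łojasiewicz inequality when $F$ is analytic. For smooth metrics we obtain complete tests when the equilibria form a compact set and are of finite multiplicity or of Morse–Bott type. These tests identify exactly the matrices for which the flow of [Abs04] is a smooth gradient flow.

Our main result shows that some restriction is unavoidable. From any linear system of partial differential equations with polynomial data, we construct a polynomial field that is a smooth gradient near the origin if and only if the system has a smooth local solution. Hence no algorithm recognizes local smooth gradients. A second construction shows that the global problem on $\mathbb R^n$ is undecidable for every regularity of the metric considered here. Stability of polynomial fields was recently shown to be undecidable [Kor26, SLL26]. We do not use those results, and our local obstruction is algebraic rather than dynamical.

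Section 2 sets up the problem. The circulation criterion is proved in Section 3 and the Łojasiewicz inequality in Section 4. Section 5 contains the tests and the PCA application. The main results are Theorems 6.3 and 6.4.

## 2 Gradient structures

Throughout, $F$ is a smooth ($C^\infty$) vector field on a manifold $M$, and $Z=\{F=0\}$. We fix a smooth reference metric, Euclidean when $M$ is open in $\mathbb R^n$, and write $\langle\cdot,\cdot\rangle$, $|\cdot|$ and $\nabla$ for the associated objects. Any other metric has the form $\langle G\,\cdot,\cdot\rangle$ with $G(x)$ symmetric positive definite.

**Definition 2.1** *A gradient structure of $F$ is a pair $(f,G)$ satisfying*
$$GF=-\nabla f, \tag{1}$$
*where $f\in C^1(M)$, each $G(x)$ is symmetric positive definite, $G$ and $G^{-1}$ are locally bounded, and $f$, $G$ are smooth on $M\setminus Z$. The structure is continuous if $G$ is continuous on $M$. It is smooth, or analytic, if $f$ and $G$ are so on $M$. Its distortion is $\sup\|G\|\cdot\sup\|G^{-1}\|$.*

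The existence of a structure of a given regularity does not depend on the reference metric, so local questions can be treated in Euclidean charts. Metrics will be built with the following lemma. Part (ii) is in the spirit of [BCF12], and the identity in (iii) is the Christoffel-type formula that also appears in [BM24].

**Lemma 2.2** *(i) For vectors $u\ne0$ and $r$, the symmetric matrix*
$$E(u,r)=\big(ru^T+ur^T-\langle r,u\rangle I\big)/|u|^2$$
*maps $u$ to $r$ and has operator norm $|r|/|u|$.*

*(ii) If $\langle u,r\rangle>0$, then $\Gamma(u,r)=rr^T/\langle u,r\rangle+I-uu^T/|u|^2$ is positive definite and maps $u$ to $r$.*

*(iii) Let $\mathcal I$ be the ideal generated by the components of $F$ in a ring of polynomial, analytic or smooth functions or germs on $\mathbb R^n$. If the entries of a vector $r$ lie in $\mathcal I^2$, then $r=EF$ for a symmetric matrix $E$ with entries in $\mathcal I$.*

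*Proof.* (i) The identity $Eu=r$ is immediate. Put $e=u/|u|$ and $r/|u|=\alpha e+\beta$ with $\beta\perp e$. If $\beta=0$, then $E$ is $\alpha$ times a reflection. Otherwise $E$ acts as $\left(\begin{smallmatrix}\alpha&|\beta|\\|\beta|&-\alpha\end{smallmatrix}\right)$ on the span of $e,\beta$ and as $-\alpha$ on its complement. In both cases its norm is $(\alpha^2+|\beta|^2)^{1/2}$.

(ii) Clearly $\Gamma u=r$ and $\Gamma\succeq0$. If $v^T\Gamma v=0$, then $v$ is parallel to $u$ and orthogonal to $r$, so $v=0$.

(iii) By linearity, assume $r=F_iF_j\,c$ for a vector $c$. With $S(a,b)=ab^T+ba^T$, take
$$2E=F_jS(c,e_i)+F_iS(c,e_j)-\langle c,F\rangle S(e_i,e_j).\qquad\square$$

## 3 A circulation criterion

In this section $M$ is connected. The field $F$ is a gradient for the reference metric exactly when its circulation along every closed curve vanishes. To allow other metrics, let $\kappa=\kappa(F)$ be the smallest nonnegative number such that
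$$\Big|\oint_\gamma\langle F,\dot\gamma\rangle\,dt\Big|\le\kappa\oint_\gamma|F|\,|\dot\gamma|\,dt \tag{2}$$
for all closed piecewise $C^1$ curves $\gamma$. Always $\kappa\le1$. Fix $x_0\in M$ and define
$$f_0(x)=\inf_{\gamma:\,x_0\to x}\int_\gamma\big(\kappa|F|\,|\dot\gamma|-\langle F,\dot\gamma\rangle\big)\,dt. \tag{3}$$

The cost function will be a smoothing of $f_0$. Passing from an inequality on closed curves to a subsolution is a standard idea of weak KAM theory; see [FS04].

**Lemma 3.1** *For every $k>\kappa$ there is $f\in C^1(M)$, smooth on $M\setminus Z$, with $|\nabla f+F|\le k|F|$.*

*Proof.* Closing $\gamma$ by a fixed path from $x$ to $x_0$ and using (2) shows that $f_0$ is finite. By concatenation, $f_0(y)-f_0(x)$ is at most the integral in (3) along any path from $x$ to $y$. Thus $f_0$ is locally Lipschitz, and $|\nabla f_0+F|\le\kappa|F|$ almost everywhere. Also $f_0(x)-f_0(z)=O(\operatorname{dist}(x,z)^2)$ for $z\in Z$.

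Choose $k'\in(\kappa,k)$ and a locally finite partition of unity $(\chi_i)_{i\ge1}$ on $M\setminus Z$ with compact supports contained in charts. Let $f_i$ be a mollification of $f_0$ in the $i$th chart. For $x\in\operatorname{supp}\chi_i$, the covector $df_i(x)$ is an average of covectors $df_0(y)$ with $y$ close to $x$.

Since $F$ does not vanish on $\operatorname{supp}\chi_i$, for a fine enough mollifier all these covectors lie in the ball with centre $-\langle F(x),\cdot\rangle$ and radius $k'|F(x)|$. By convexity, $|\nabla f_i+F|\le k'|F|$ on $\operatorname{supp}\chi_i$. We may also require there that
$$|f_i-f_0|\,(1+|\nabla\chi_i|)\le2^{-i}\min\{(k-k')|F|,\ |F|^2\}.$$

Put $f=\sum\chi_if_i$ on $M\setminus Z$. Since
$$\nabla f=\sum\chi_i\nabla f_i+\sum(f_i-f_0)\nabla\chi_i,$$
we get $|\nabla f+F|\le k|F|$ and $|f-f_0|\le|F|^2$. Extend $f$ by $f_0$ on $Z$. The quadratic estimates show that $f$ is differentiable at each point of $Z$, with zero gradient. The bound $|\nabla f|\le(1+k)|F|$ then gives $f\in C^1(M)$. $\square$

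**Theorem 3.2** *The field $F$ has a gradient structure of finite distortion if and only if $\kappa(F)<1$. In that case the infimum of the distortions is $(1+\kappa)/(1-\kappa)$.*

*Proof.* Let $(f,G)$ have distortion $(1+k)/(1-k)$ with $0\le k<1$. After multiplying $f$ and $G$ by a constant, $\|G-I\|\le k$ everywhere, so $|F+\nabla f|\le k|F|$. Integration along closed curves gives $\kappa\le k$.

Conversely, let $\kappa<k<1$ and take $f$ from Lemma 3.1. Set $G=I-E(F,\nabla f+F)$ off $Z$ and $G=I$ on $Z$. Then (1) holds and $\|G-I\|\le k$. $\square$

On a compact manifold every gradient structure has finite distortion, so one exists exactly when $\kappa(F)<1$.

## 4 Analytic flows

The cost just constructed has no reason to be analytic, so Łojasiewicz's theorem does not apply to it. We now show that analyticity of the field is enough.

We use two classical facts; see [Loj84, BM88]. First, if $h$ is analytic near $z$ and $h(z)=0$, then $|\nabla h|\ge c|h|^\theta$ near $z$ for some $c>0$ and $\theta\in(0,1)$. Second, the zeros of $h$ in a small ball about $z$ form a finite union of connected analytic submanifolds.

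**Theorem 4.1** *Let $F$ be analytic near $z\in\mathbb R^n$, with $F(z)=0$. Let $f$ be any $C^1$ function with $|\nabla f|\le C|F|$ near $z$. Then there are $C',\delta>0$ such that*
$$|f(x)-f(z)|\le C'|F(x)|^{1+\delta}\quad\text{near }z. \tag{4}$$

*Proof.* Apply the two facts to $h=|F|^2$. As $\nabla f=0$ on $Z$, the function $f$ takes finitely many values on $Z$ near $z$. By continuity, $f=f(z)$ on $Z\cap B$ for a small ball $B$ about $z$, on which we may also assume $|\nabla h|\ge ch^\theta$.

For $x\notin Z$, consider the auxiliary flow $\dot y=-\nabla h(y)$ with $y(0)=x$. While $y\in B$,
$$\frac d{dt}h(y)^{1-\theta}\le-c(1-\theta)|\dot y|.$$
Hence the trajectory has length at most $h(x)^{1-\theta}/(c(1-\theta))$. If $x$ is close to $z$, it stays in a compact subset of $B$ and converges to a critical point $y_\infty$ of $h$. The inequality $|\nabla h|\ge ch^\theta$ forces $y_\infty\in Z$.

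Along this trajectory $|F|\le|F(x)|$. Integrating $\nabla f$ along it gives
$$|f(x)-f(y_\infty)|\le\frac{C}{c(1-\theta)}\,|F(x)|^{1+2(1-\theta)},$$
and $f(y_\infty)=f(z)$. $\square$

**Corollary 4.2** *Let $F$ be analytic and have a gradient structure, as happens when $\kappa(F)<1$. Then every forward trajectory with an $\omega$-limit point has finite length and converges to an equilibrium.*

*Proof.* Let $z$ be an $\omega$-limit point of a nonconstant trajectory. Then $\Delta=f(x(t))-f(z)$ is positive and decreases to $0$. We have $z\in Z$, since otherwise each passage near $z$ would lower $f$ by a fixed amount.

Near $z$, (1) gives $\dot\Delta\le-a|F|^2$ with $a>0$, and (4) gives $|F|\ge a'\Delta^{\theta}$ with $a'>0$ and $\theta=1/(1+\delta)$. Thus $\frac d{dt}\Delta^{1-\theta}\le-aa'(1-\theta)|\dot x|$. Once $x(t)$ is close enough to $z$, its remaining length is too small for it to leave this neighbourhood. It therefore has finite length and converges to $z$. $\square$

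## 5 From local to global structures

We turn to metrics that are regular at the equilibria. A *Lyapunov function* will mean a continuous $V:M\to\mathbb R$ that is smooth with $dV(F)<0$ on $M\setminus Z$ and takes finitely many values on $Z$. If $M$ is compact and $Z$ has finitely many components, one exists exactly when every chain-recurrent point is an equilibrium [Con78, FKLZ04].

**Lemma 5.1** *Suppose that $Z$ is compact and $F$ has a Lyapunov function $V$. Let $(f,G)$ be a gradient structure on a neighbourhood $U$ of $Z$. Then $F$ has a gradient structure on $M$ with the same $G$ and $\nabla f$ near $Z$.*

*Proof.* Let $\varphi_t$ be the flow of a complete positive multiple of $F$. Given $x\notin Z$, choose $t$ with $V(\varphi_tx)\notin V(Z)$. Take a smooth nondecreasing $\beta$ with $\beta'=0$ near $V(Z)$ and $\beta'(V(\varphi_tx))>0$. Then $W_x=\beta\circ V\circ\varphi_t$ is smooth and locally constant near $Z$. It satisfies $dW_x(F)\le0$, strictly at $x$.

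Let $\chi$ be a cutoff equal to $1$ near $Z$ and compactly supported in $U$. Some finite sum $W$ of functions $W_x$ has $dW(F)<0$ on $\operatorname{supp}d\chi$. For large $C$, the function
$$\tilde f=\chi f+(1-\chi)V+CW$$
satisfies $d\tilde f(F)<0$ off $Z$, and $\nabla\tilde f=\nabla f$ on a neighbourhood $U'\subset U$ of $Z$. Take the metric $\chi'G+(1-\chi')\Gamma(F,-\nabla\tilde f)$, where $\chi'$ is a cutoff supported in $U'$ and equal to $1$ near $Z$. $\square$

We single out two types of equilibria $z$, each with a local test. Here $\mathfrak m_z$ is the ideal of germs vanishing at $z$.

* *Finite multiplicity:* $\mathfrak m_z^\mu\subset\mathcal I$ for some $\mu$. For polynomial $F$, this means that $z$ is isolated among the complex zeros. The test asks, in a chart, for a polynomial $f$ and a symmetric polynomial matrix $G$ of degree at most $2\mu$ with $G(z)\succ0$ and $\nabla f+GF=O(|x-z|^{2\mu})$. This is a linear matrix inequality.
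* *Morse–Bott type:* near $z$, the set $Z$ is a submanifold with tangent spaces $\ker DF$. The test asks for inner products on $T_{z'}M$, smooth in $z'\in Z$ near $z$, that make $DF(z')$ self-adjoint.

The second test is passed if $DF$ is diagonalizable over $\mathbb R$ with locally constant eigenvalues along $Z$. One takes $\sum P_k^TP_k$, where the $P_k$ are the spectral projectors.

**Theorem 5.2** *Let $Z$ be compact.*

*(i) If $F$ is analytic, it has a continuous gradient structure if and only if it has a Lyapunov function and a continuous gradient structure near each equilibrium.*

*(ii) If every equilibrium is of finite multiplicity or of Morse–Bott type, then $F$ has a smooth gradient structure if and only if it has a Lyapunov function and every equilibrium passes its test.*

*Proof.* For necessity, the cost is locally constant on $Z$, by Theorem 4.1 in (i) and because $Z$ is locally a manifold in (ii). It is therefore a Lyapunov function. The two tests follow from (1), by Taylor expansion and by differentiation at the points of $Z$ respectively.

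For sufficiency, Lemma 5.1 reduces the task to finding a structure near $Z$. Cover $Z$ by finitely many local structures $(f_i,G_i)$, and take subordinate cutoffs with $\sum\chi_i=1$ near $Z$. Then $f=\sum\chi_if_i$ and $G=\sum\chi_iG_i$ satisfy
$$\nabla f+GF=r:=\sum f_i\nabla\chi_i .$$

In (i), Theorem 4.1 lets us choose the cover and the additive constants so that $|f_i|\le C|F|^{1+\delta}$. Then $\|E(F,r)\|=O(|F|^\delta)$, so $E(F,r)$ extends continuously by $0$ on $Z$. The pair $(f,G-E(F,r))$ is a continuous structure near $Z$.

In (ii), we first produce the local structures. At a point of finite multiplicity, the error allowed by the test lies in $\mathcal I^2$. Lemma 2.2(iii) removes it without changing $G(z)$.

At a Morse–Bott point, take coordinates $(y,u)$ with $Z=\{y=0\}$. The rank condition gives $\mathcal I=(y)$. If $G_i(u)$ is the inner product from the test, then $-G_i(u)DF(0,u)$ is symmetric and annihilates $TZ$. It therefore equals $\operatorname{diag}(H(u),0)$. For $f_i=\frac12y^TH(u)y$, the error $\nabla f_i+G_iF$ lies in $\mathcal I^2$ and is removed in the same way.

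Finally, $f_i\in\mathcal I^2$ at Morse–Bott points, and we can choose the cutoffs so that $r=0$ near isolated equilibria. Lemma 2.2(iii) and a partition of unity give a smooth symmetric $E$ with $EF=r$ near $Z$ and $E=0$ on $Z$. Replace $G$ by $G-E$. $\square$

For polynomial fields, the search for a structure can be made algebraic.

**Theorem 5.3** *Let $F$ be a polynomial field on $\mathbb R^n$ whose equilibria in $B=\{|x|\le R\}$ have finite multiplicity. If $F$ has a smooth gradient structure near $B$, then (1) has a polynomial solution with $G$ symmetric and positive definite on $B$.*

*Proof.* Let $(f,G)$ be the smooth structure, on a neighbourhood of $B$ containing no further equilibria. Let $\mathfrak n$ be the ideal of polynomials vanishing on the finite set $Z\cap B$. These points are isolated complex zeros. Primary decomposition of $\mathcal I$ therefore gives comaximal ideals $\mathfrak a=\mathfrak n^\mu$ and $\mathfrak b$ with $\mathfrak a\mathfrak b\subset\mathcal I$.

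By the Chinese remainder theorem, choose $f_0\in\mathfrak b^3$ and a symmetric $G_0$ with entries in $\mathfrak b^3$ such that $f-f_0$ and $G-G_0$ vanish to order $3\mu$ on $Z\cap B$. The entries of $\nabla f_0+G_0F$ lie in $\mathfrak a^2\cap\mathfrak b^2=\mathfrak a^2\mathfrak b^2\subset\mathcal I^2$. By Lemma 2.2(iii), we can modify $G_0$ so that $(f_0,G_0)$ solves (1) exactly, keeping $G_0=G$ on $Z\cap B$.

Taylor's formula and a partition of unity give $f-f_0=\sum_{|\gamma|=3}a_\gamma F^\gamma$ with smooth $a_\gamma$. Apply Lemma 2.2(iii) to the polynomial vectors $\nabla(F^\gamma)$ and $F^\gamma e_k$. We obtain, for all functions $\tilde a_\gamma$,
$$\nabla\sum\tilde a_\gamma F^\gamma=-L(\tilde a)F .$$
Here $L(\tilde a)$ is symmetric and linear in $(\tilde a,\nabla\tilde a)$, with polynomial coefficients vanishing on $Z$. Put $Q=|F|^2I-FF^T$, so that $QF=0$. For every $\tilde a$ and every symmetric $S$, the pair
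$$\Big(f_0+\sum\tilde a_\gamma F^\gamma,\ \ G_0+L(\tilde a)+QSQ\Big) \tag{5}$$
solves (1).

The matrix $D=G-G_0-L(a)$ is symmetric, vanishes on $Z\cap B$ and satisfies $DF=0$. For $S=D/(|F|^4+\varepsilon)$ we have $QSQ=|F|^4D/(|F|^4+\varepsilon)$, which tends to $D$ uniformly on $B$ as $\varepsilon\to0$. Fix a small $\varepsilon$. Now approximate $S$ uniformly, and $a$ in $C^1$, by polynomials on $B$. The matrix in (5) is then polynomial and uniformly close to $G$. $\square$

This yields a procedure. For $d=1,2,\dots$, look for polynomials of degree at most $d$ satisfying (1) with
$$G=I+\Sigma_0+(R^2-|x|^2)\Sigma_1,$$
where each $\Sigma_i$ is a sum of terms $S^TS$ with $S$ a polynomial matrix. Each step is a semidefinite program. By [SH06], every symmetric polynomial matrix that is positive definite on $B$ has the form $\Sigma_0+(R^2-|x|^2)\Sigma_1$. After scaling $(f,G)$, this applies to $G-I$. Thus, when the equilibria in $B$ have finite multiplicity, some step is feasible if and only if $F$ has a smooth gradient structure near $B$.

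We now apply Theorem 5.2 to the PCA flow of [Abs04],
$$\dot Y=\Pi AY+Y(Y^TY)^{-1}\big(I-Y^TY+[Y^TAY,N]\big). \tag{6}$$
It is defined on the full-rank $n\times p$ matrices, with $A$ symmetric, $N=\operatorname{diag}(p,\dots,1)$ and $\Pi=I-Y(Y^TY)^{-1}Y^T$.

**Proposition 5.4** *The flow (6) has a smooth gradient structure unless $A$ has eigenvalues $\lambda,\lambda'$ with $\lambda+\lambda'\ne0$ and $k(\lambda-\lambda')=2$ for some $k\in\{1,\dots,p-1\}$. In the excluded case it has no continuous one.*

*Proof.* The equilibria are the orthonormal $Y$ with $AY=Y\Lambda$, where $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_p)$. They form finitely many disjoint compact manifolds.

We first find a Lyapunov function. Put $B=Y^TY$, $U=YB^{-1/2}$ and $H=U^TAU$. Then $\dot B=2(I-B)$ and $\dot U=\Pi AU+U\Xi$. Here $\Xi$ is skew-symmetric, smooth in $Y$, and equal to $[H,N]$ when $B=I$.

The function $d=\operatorname{tr}B-\log\det B$ has compact sublevel sets, and $\dot d=-2\operatorname{tr}(B^{-1}(I-B)^2)$. So there is a smooth $\psi$ with $\psi'>0$ and $\psi'(d)|\dot d|\ge\|\Xi-[H,N]\|_F^2$. For $V=\psi(d)-\operatorname{tr}(NH)$,
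$$\begin{aligned}\dot V&=-\psi'|\dot d|-2\|\Pi AUN^{1/2}\|_F^2-\operatorname{tr}([H,N]^T\Xi)\\&\le-\tfrac12\psi'|\dot d|-2\|\Pi AUN^{1/2}\|_F^2-\tfrac12\|[H,N]\|_F^2 .\end{aligned}$$
This is negative off $Z$, and $V(Z)$ is finite.

At an equilibrium, complete $Y$ by orthonormal eigenvectors $Y_\perp$ with eigenvalue matrix $\Lambda_\perp$. Write a perturbation as $Y(S+\Omega)+Y_\perp K$, with $S$ symmetric and $\Omega$ skew-symmetric. The linearization is $\dot K=\Lambda_\perp K-K\Lambda$, $\dot S=-2S$ and, for $i<j$,
$$\dot\Omega_{ij}=-(j-i)\big((\mu_i-\mu_j)\Omega_{ij}+(\mu_i+\mu_j)S_{ij}\big).$$
Its kernel is the tangent space of $Z$. Its eigenvalues are real and locally constant on $Z$. It fails to be diagonalizable exactly when $(j-i)(\mu_i-\mu_j)=2$ and $\mu_i+\mu_j\ne0$ for some $i<j$.

Any two distinct eigenvalues can occupy columns $1$ and $1+k$, so such an equilibrium exists exactly in the excluded case. Outside that case, Theorem 5.2(ii) applies.

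Conversely, a continuous structure gives $\nabla f(x)=-G(z)DF(z)(x-z)+o(|x-z|)$ at each $z\in Z$. Integration around small circles shows that $G(z)DF(z)$ is symmetric. Hence $DF(z)$ is diagonalizable. $\square$

## 6 Universality and undecidability

We now allow arbitrary sets of equilibria. Consider a finite system of linear partial differential equations in $y\in\mathbb R^\nu$, with polynomial coefficients and right-hand sides. Taking the derivatives as new unknowns puts it in the form
$$\sum_\alpha\big(\langle a_{j\alpha},\nabla u_\alpha\rangle+c_{j\alpha}u_\alpha\big)=r_j\qquad\text{for all }j, \tag{7}$$
with constant vectors $a_{j\alpha}$ and polynomials $c_{j\alpha}$, $r_j$. In Lemma 6.1 and Theorem 6.3, solutions are germs at the origin, either all smooth or all analytic.

The first step replaces (7) by conditions on unknown symmetric matrix functions $G_0,\dots,G_m$ of a variable $w$:
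$$G_0\,\omega_j+\sum_{\alpha=1}^mG_\alpha\nabla\phi_{j\alpha}\ \text{ is a Euclidean gradient},\qquad j=1,\dots,J. \tag{8}$$

**Lemma 6.1** *From (7) one can compute polynomials $\phi_{j\alpha}$ and polynomial vector fields $\omega_j$ on $\mathbb R^{\nu+2}$, with $m\ge2$, such that the following hold. If (7) is solvable, then (8) has a solution with $G_0=I$. If (8) has a solution with $G_0\succ0$, then (7) is solvable.*

*Proof.* Write $w=(y,t,v)$. We use one index $\alpha$ for each unknown of (7), and $\nu+1$ auxiliary indices for each equation of (7). The conditions come in three groups.

(a) $G_0\nabla\phi$ is a gradient for each monomial $\phi$ of degree one or two.

(b) $G_\alpha\nabla w_k$ is a gradient for each $\alpha\ge1$ and each $k$.

(c) For the $j$th equation of (7), condition (8) holds with $\omega_j=vt\,r_j(y)e_t$ and, for the original indices,
$$\phi_{j\alpha}=t\langle a_{j\alpha},y\rangle+t^3c_{j\alpha}(y)/6 .$$
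The auxiliary indices of this equation receive $y_1^2/2,\dots,y_\nu^2/2$ and $t^4/12$. All other auxiliary indices receive $0$.

Let $\gamma_k$ be the $k$th column of $G_0$, viewed as a 1-form. Group (a) says that $\gamma_k$ and $w_k\gamma_l+w_l\gamma_k$ are closed. Hence $dw_k\wedge\gamma_l+dw_l\wedge\gamma_k=0$. Taking $k=l$ shows that $G_0$ is diagonal, and taking $k\ne l$ shows that it is scalar. Closedness then makes it constant. So (a) is equivalent to $G_0$ being a constant multiple of $I$. Dividing all matrices by this positive constant, we assume $G_0=I$.

By the Poincaré lemma, group (b) is equivalent to $G_\alpha=\nabla^2\psi_\alpha$ for some functions $\psi_\alpha$. Now
$$(\nabla^2\psi)\nabla\phi=\nabla\langle\nabla\psi,\nabla\phi\rangle-(\nabla^2\phi)\nabla\psi .$$
Therefore (c) says that
$$R_j=vt\,r_je_t-\sum_\alpha(\nabla^2\phi_{j\alpha})\nabla\psi_\alpha$$
is a gradient. The $v$-component of $R_j$ is zero. Its $t$-component is
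$$vt\,r_j-\sum_{\alpha\text{ original}}\Big(\big\langle a_{j\alpha}+\tfrac{t^2}2\nabla c_{j\alpha},\nabla_y\psi_\alpha\big\rangle+t\,c_{j\alpha}\partial_t\psi_\alpha\Big)-t^2\partial_t\psi_*, \tag{9}$$
where $\psi_*$ belongs to the auxiliary index with $\phi=t^4/12$.

If $R_j$ is a gradient, then (9) is independent of $v$. Applying $\partial_t\partial_v$ at $t=v=0$ shows that the functions $u_\alpha=\partial_t\partial_v\psi_\alpha(y,0,0)$ solve (7).

Conversely, given a solution of (7), put $\psi_\alpha=vt\,u_\alpha$ for the original indices. The terms of (9) other than the last then add up to a multiple of $t^3$. We choose $\psi_*$ by integration in $t$ to make (9) vanish. The auxiliary index with $\phi=y_k^2/2$ contributes only $-(\partial_{y_k}\psi)e_{y_k}$ to $R_j$, so integration in $y_k$ cancels that component as well. Thus $R_j=0$. $\square$

The second step merges the conditions (8) into the single equation (1). We need parameters that behave as if their squares were zero, and in which the cost may vary freely. They are supplied by a function that does not belong to its own Jacobian ideal. By Saito's theorem [Sai71], this happens for isolated singularities that are not quasi-homogeneous in any coordinates. We use
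$$q(\xi,\eta)=\xi^6+\eta^6+\xi^2\eta^2 .$$
For a smooth germ $a(\xi,\eta)$, let $a_{ij}$ be its Taylor coefficient of $\xi^i\eta^j$, and put $\ell(a)=3a_{22}-a_{60}-a_{06}$.

**Lemma 6.2** *(i) For every smooth germ $a$, we have $\ell(aq_\xi)=\ell(aq_\eta)=0$ and $\ell(aq)=a(0)$.*

*(ii) In the ring of analytic germs, $q^2\in(q_\xi,q_\eta)^2$.*

*Proof.* (i) Since $q_\xi=6\xi^5+2\xi\eta^2$, we have $\ell(aq_\xi)=6a_{10}-6a_{10}=0$, and likewise for $q_\eta$. Also $\ell(aq)=(3-1-1)a_{00}$.

(ii) Let $\mathfrak a=(\xi^8\eta^2,\xi^2\eta^8,\xi^4\eta^4,\xi^{12},\eta^{12})$, which contains $q^2$. The ideal $(q_\xi,q_\eta)^2$ contains
$$\begin{aligned}\xi^4q_\eta^2/4&=\xi^8\eta^2+6\xi^6\eta^6+9\xi^4\eta^{10},\\ \xi\eta\,q_\xi q_\eta/4&=\xi^4\eta^4+3\xi^8\eta^2+3\xi^2\eta^8+9\xi^6\eta^6,\\ \xi^2q_\xi^2/4&=9\xi^{12}+6\xi^8\eta^2+\xi^4\eta^4,\end{aligned}$$
and the first and third expressions with $\xi,\eta$ exchanged. Modulo $\mathfrak m_0\mathfrak a$, these five elements are related to the five generators of $\mathfrak a$ by an invertible triangular matrix. By Nakayama's lemma they generate $\mathfrak a$. $\square$

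We can now prove the main result.

**Theorem 6.3** *From any finite system of linear partial differential equations with polynomial coefficients and right-hand sides, one can explicitly construct a polynomial vector field $F$ with the following properties.*

*(i) The equilibria of $F$ form a linear subspace. The coefficients of $F$ are rational if those of the system are.*

*(ii) $F$ has a smooth gradient structure near the origin if and only if the system has a smooth solution near the origin.*

*(iii) The same equivalence holds with "analytic" in place of "smooth".*

*Proof.* Take the data of Lemma 6.1. Introduce $x_1,\dots,x_{m+J}\in\mathbb R^2$, and put $s_i=q(x_i)$ and $\sigma=s_1\cdots s_m$. Define $F$ by
$$\dot x_i=-\nabla q(x_i),\qquad\dot w=-b,\qquad b=\sum_{j=1}^Js_{m+j}\Big(\sigma\,\omega_j+\sum_{\alpha=1}^m\frac{\sigma}{s_\alpha}\nabla\phi_{j\alpha}\Big). \tag{10}$$
This field is polynomial. The origin is the only real critical point of $q$, so $Z=\{x=0\}$. This proves (i).

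Suppose that $(f,G)$ is a smooth or analytic structure near the origin. The $w$-component of (1) reads
$$\nabla_wf=\sum_iG^{wx_i}\nabla q(x_i)+G^{ww}b. \tag{11}$$
For $S\subset\{1,\dots,m+J\}$, let $\ell_S$ apply $\ell$ in each $x_i$ with $i\in S$, and evaluate at $x_i=0$ for $i\notin S$. This operator produces functions of $w$, preserves smoothness and analyticity, and commutes with $\nabla_w$. By Lemma 6.2(i), it annihilates the first sum in (11). Moreover,
$$\ell_S\Big(a\prod_{i\in T}s_i\Big)=\begin{cases}\ell_{S\setminus T}(a)&\text{if }T\subset S,\\0&\text{otherwise.}\end{cases}$$

Put $G_0=\ell_\emptyset G^{ww}$ and $G_\alpha=\ell_{\{\alpha\}}G^{ww}$. These matrices are symmetric, and $G_0=G^{ww}(0,w)\succ0$. Applying $\ell_S$ with $S=\{1,\dots,m,m+j\}$ to (11) gives
$$\nabla_w(\ell_Sf)=G_0\,\omega_j+\sum_\alpha G_\alpha\nabla\phi_{j\alpha}.$$
So (8) holds, and the system is solvable by Lemma 6.1.

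Conversely, suppose that the system is solvable. Lemma 6.1 gives symmetric $G_\alpha(w)$ and functions $\Phi_j(w)$ with $\nabla\Phi_j=\omega_j+\sum G_\alpha\nabla\phi_{j\alpha}$. Define
$$\Phi(s,w)=\sum_js_{m+j}\Big(\sigma\Phi_j+\sum_\alpha\frac\sigma{s_\alpha}\phi_{j\alpha}\Big),\qquad\hat G=I+\sum_{\beta=1}^ms_\beta G_\beta .$$
The product $s_\beta\,\sigma/s_\alpha$ equals $\sigma$ if $\alpha=\beta$ and is divisible by $s_\beta^2$ otherwise. The product $s_\beta\sigma$ is also divisible by $s_\beta^2$. Hence
$$\hat Gb\equiv\nabla_w\Phi\pmod{s_1^2,\dots,s_m^2}.$$

Let $f=\sum s_i+\Phi$. Let $G$ be block diagonal, with blocks $(1+\partial\Phi/\partial s_i)I_2$ in the variables $x_i$ and $\hat G$ in $w$. Every term of $\Phi$ has degree at least $m\ge2$ in $s$, so $G(0)=I$.

The $x$-components of $\nabla f+GF$ vanish. Its $w$-components lie in $(s_1^2,\dots,s_m^2)$, which is contained in $\mathcal I^2$ by Lemma 6.2(ii). Lemma 2.2(iii) now corrects $G$ so that (1) holds exactly, without changing $G(0)$. All the steps preserve smoothness and analyticity. $\square$

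For example, the equation $y^3u'+2u=2y^2$ has the smooth solution $\int_0^\infty y^2e^{-t}(1+ty^2)^{-1}dt$. Its only formal solution, $\sum(-1)^kk!\,y^{2k+2}$, diverges. So there is a polynomial field that has a smooth gradient structure near an equilibrium but no analytic one.

**Theorem 6.4** *For each of the following questions there are a dimension $n$ and a degree bound for which no algorithm, given a polynomial field $F$ on $\mathbb R^n$ with rational coefficients, decides the answer.*

*(i) Does $F$ have a smooth gradient structure near the origin? The same holds for analytic structures.*

*(ii) Does $F$ have a gradient structure on $\mathbb R^n$? The same holds for continuous, smooth and analytic structures.*

*Proof.* Let $\mathbb N=\{0,1,\dots\}$. By the negative solution of Hilbert's tenth problem [Mat93], there is an integer polynomial $P(e,a_1,\dots,a_\nu)$ for which no algorithm decides, given $e\in\mathbb N$, whether $P_e=P(e,\cdot)$ has a zero in $\mathbb N^\nu$.

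(i) We use a known encoding by Euler operators; see [DL84]. Consider the system
$$(1-y_1-\dots-y_\nu)\,u_0=1,\qquad P_e(y_1\partial_1,\dots,y_\nu\partial_\nu)\,u=u_0 .$$
Every Taylor coefficient of $u_0$ is positive, and the operator multiplies the coefficient of $y^a$ by $P_e(a)$. If $P_e$ has a zero in $\mathbb N^\nu$, there is no smooth solution. Otherwise $|P_e(a)|\ge1$ on $\mathbb N^\nu$, and termwise division gives an analytic solution. Apply Theorem 6.3. The dimension and the degree bound of the resulting field can be chosen independently of $e$.

(ii) We encode the equation in a time average. Related devices appear in [Kor26, SLL26]. Take variables $a\in\mathbb R^\nu$, $\lambda,\rho\in\mathbb R$ and $z_0,\dots,z_\nu\in\mathbb C$. Put $\zeta_k=2\lambda z_k/(1+\lambda^2+|z_k|^2)$, so that $|\zeta_k|<1$. Consider
$$\dot a=0,\quad\dot\lambda=0,\quad\dot z_0=iz_0,\quad\dot z_k=ia_kz_k\ \ (k\ge1),\quad\dot\rho=H,$$
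where
$$H=\nu-\tfrac12+P_e(a)^2-\sum_{k=1}^\nu\operatorname{Re}\frac{\bar\zeta_k}{1-\zeta_0}.$$
This field is rational, with a positive denominator independent of $e$. Clearing the denominator gives a polynomial field of bounded degree and only rescales any metric. So it suffices to study the field as written.

Let $H_T$ be the average of $H$ over the time interval $[0,T]$ along the flow $\varphi_t$. Expanding $(1-\zeta_0)^{-1}$ in a geometric series shows that, as $T\to\infty$,
$$H_T\to H_\infty=\nu-\tfrac12+P_e(a)^2-\sum_{k:\,a_k\in\mathbb N}\operatorname{Re}\big(\bar\zeta_k\zeta_0^{a_k}\big).$$
The convergence is uniform on each level set of the first integral $c=(a,\lambda,|z_0|^2,\dots,|z_\nu|^2)$.

Suppose that $P_e(a)=0$ for some $a\in\mathbb N^\nu$. Take $z_0=\lambda$ and $z_k=\tau\lambda$ for $k\ge1$, with $\lambda$ large. Then $H_\infty>0$ at $\tau=0$ and $H_\infty<0$ at $\tau=1$. So $H_\infty=0$ for some $\tau$. That orbit is nonconstant and $2\pi$-periodic, and no gradient structure exists.

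Suppose instead that $P_e$ has no zero in $\mathbb N^\nu$. Then $H_\infty\ge\frac12$ everywhere, because either $P_e(a)^2\ge1$ or the sum has at most $\nu-1$ terms. The function
$$h_T=\int_0^T(1-t/T)\,H\circ\varphi_t\,dt$$
satisfies $\frac d{dt}(\rho+h_T)=H_T$. The map $c$ is proper in $(a,\lambda,z)$. Hence each of its values has a neighbourhood over which $H_T>0$ for some $T$.

With a partition of unity $\chi_i(c)$ subordinate to these neighbourhoods, the function $V=-\rho-\sum\chi_i(c)h_{T_i}$ satisfies $\dot V<0$ everywhere. Analytic functions on $\mathbb R^n$ are dense in the fine $C^1$ topology [Whi34], so there is an analytic $f$ with $\dot f<0$ everywhere. Then $(f,\Gamma(F,-\nabla f))$ is an analytic gradient structure. $\square$

The two obstructions are of different kinds. Every field (10) has a continuous structure near the origin with cost $\sum s_i$. Indeed, $\langle x_i,\nabla q(x_i)\rangle\ge4q(x_i)$ gives $|b|=o(|F|)$ as $x\to0$, and Lemma 2.2(i) applies. Thus (i) concerns smoothness of the metric at the equilibria, whereas (ii) concerns recurrence away from them.

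## 7 Conclusion

The procedure sought in [Abs04] cannot exist for all polynomial flows, and for smooth metrics it cannot exist even locally (Theorems 6.3 and 6.4). What the convergence argument needs is nevertheless characterized exactly. A structure of finite distortion exists if and only if $\kappa(F)<1$, and for analytic fields this already gives Łojasiewicz's conclusion. On a ball with equilibria of finite multiplicity, a smooth structure of a polynomial field can be found whenever there is one. We have not determined whether its absence is decidable in that setting, nor the smallest dimension in which undecidability occurs.
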